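# Likelihood-free Model Choice on Large Alphabets with a Centered Jensen–Shannon Razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria for model choice weigh fit against dimension. The JSD-Razor of Corander, Remes and Koski does this for simulator-based models with categorical output, measuring fit by the Jensen–Shannon divergence (JSD). Its theory, however, is confined to a fixed finite alphabet. Here we ask how many categories the razor can bear. With $n$ observations the threshold is of order $\sqrt{n\ln n}$ occupied categories. Beyond it the razor can reject a fair coin with probability tending to one, even if all category probabilities are known. We then remove the restriction. We prove that, in a Hilbert space where JSD is a squared distance, the empirical distribution is sub-Gaussian with a constant free of the alphabet and of the source. This leads to a centered razor, computed from JSDs between samples alone, which satisfies a finite-sample oracle inequality for arbitrary simulators on any countable alphabet. For regular nested models with $o(n)$ occupied categories it is consistent, and with a suitable scaling it reproduces Bayes factors up to a factor tending to one.

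## 1. Introduction

A simulator-based model can be sampled but has no usable likelihood, so the usual criteria for model choice do not apply to it. For categorical output, Corander et al. (2022a) replaced the Kullback–Leibler divergence in the razor of Balasubramanian (1996) by JSD. They obtained the JSD-Razor and an approximation to it of Schwarz type, $\mathrm{SIC}_{\rm JSD}$. Their analysis, like that of Corander et al. (2022b), keeps the alphabet fixed and finite. Their application has 41 sequence clusters and a few hundred isolates, and finer genetic typing would give many more categories.

This suggests a question. Splitting a category in proportions that do not depend on the parameter changes no likelihood ratio, and hence no Bayes factor. How much splitting does the JSD-Razor tolerate, and is there a JSD-based razor that tolerates any amount?

Theorem 6 answers the first part with the threshold $\sqrt{n\ln n}$. For the second part we subtract half the JSD between two simulated samples from the JSD between an observed and a simulated sample. The analysis rests on a concentration inequality in which neither the alphabet nor the sample size appears (Theorem 3). It gives finite-sample bounds without regularity conditions (Theorems 9 and 12) and the recovery of Bayes factors (Theorem 11).

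Sparse cells are known to harm minimum divergence estimators, see Harris and Basu (1994). The efficiency theory of Lindsay (1994) on countable alphabets assumes summability conditions on the square roots of the probabilities. Kelly et al. (2013) showed that common rules for classifying a sample between two simulated sources are consistent only for alphabets of sublinear size. The razor fails much earlier. The minimax theory of that two-source problem is due to Gerber and Polyanskiy (2022) and Gerber et al. (2023), whose lower bound we use in Section 5.2.

Centering is an established device. It is the kernel score construction of Gneiting and Raftery (2007), and Salimans et al. (2018) applied it to whole batches. Frongillo et al. (2022) characterized the proper losses that can be computed from samples of a discrete model. Chérief-Abdellatif and Alquier (2020) and Pacchiardi et al. (2024) built generalized posteriors from kernel scores of single observations, and these posteriors in general differ from the Bayesian one. To our knowledge, the threshold, the alphabet-free concentration inequality and the resulting guarantees for the razor are new.

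## 2. Simulator-based Models on Large Alphabets

This section introduces the quantity that replaces the number of categories, recalls the JSD-Razor, and states the regularity conditions for the asymptotic results.

### 2.1 Categorical Distributions and Occupancy

Let $\mathcal A=\{a_i\}$ be a countable alphabet with $k\le\infty$ categories. Distributions $P,Q$ on $\mathcal A$ have probabilities $p_i,q_i$, and $V(P,Q)=\sum_i|p_i-q_i|$. The observed data $\mathbf D$ are $n$ independent draws from $P_o$. A sample $\mathbf X$ of size $n$ has counts $N_i$ and empirical distribution $\widehat P_{\mathbf X}$.

The *occupancy* of $P$ is
$$K_n(P)=\sum_i\min(1,np_i),\qquad 1\le K_n(P)\le\min(k,n).$$
The expected number of distinct categories in a sample from $P$ lies between $(1-e^{-1})K_n(P)$ and $K_n(P)$. Every fixed $P$ has $K_n(P)=o(n)$, by dominated convergence. For $M\ge1$ and $\mathbf X\sim P$,
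$$\sum_{i:\,np_i<M}p_i\le \frac{MK_n(P)}n,\qquad E\,V(\widehat P_{\mathbf X},P)\le2\sqrt{\frac{K_n(P)}n}.\tag{1}$$
The second bound follows from $E|N_i/n-p_i|\le2\sqrt{p_i\min(p_i,1/n)}$ and the Cauchy–Schwarz inequality.

### 2.2 Simulators and the JSD-Razor

JSD is given by
$$2nD_{\rm JS}(P,Q)=\sum_iJ(np_i,nq_i),\qquad J(x,y)=x\ln\frac{2x}{x+y}+y\ln\frac{2y}{x+y}.$$
With $z=(x-y)/(x+y)$ we have $J(x,y)=(x+y)\sum_{j\ge1}z^{2j}/(2j(2j-1))$. This gives the bounds of Topsøe (2000),
$$\frac{(x-y)^2}{2(x+y)}\le J(x,y)\le\ln2\,\frac{(x-y)^2}{x+y}.\tag{2}$$

A simulator run at parameter $\theta$ returns independent draws from a distribution $P_\theta$ with probabilities $p_i(\theta)$. Its output is a measurable function of $\theta$ and of random numbers independent of $\mathbf D$. The candidate models are $\mathbb M^{(l)}=\{P_\theta:\theta\in\Theta^{(l)}\}$, $l=1,\dots,L$, with priors $\Pi_l$.

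Put $\Lambda(\theta)=2nD_{\rm JS}(\widehat P_{\mathbf D},P_\theta)$. For a model of dimension $d_l$ with Jeffreys' prior, Corander et al. (2022a) define
$$\mathrm R_n(\mathbb M^{(l)})=\int e^{-\Lambda}\,d\Pi_l,\qquad \mathrm{SIC}_{\rm JSD}(\mathbb M^{(l)})=\min_{\Theta^{(l)}}\Lambda+\frac{d_l}2\ln\frac n{8\pi}.\tag{3}$$
A model is chosen by maximizing the first quantity or minimizing the second.

### 2.3 Assumptions

The next assumption is used only where it is named. It places no lower bound on the category probabilities.

**Assumption 1.** Let $\Theta=[-1,1]^d$, $0\le d_1<\dots<d_L=d$, and $\Theta^{(l)}=\{\theta\in\Theta:\theta_j=0\text{ for }j>d_l\}$. Each $\Pi_l$ is Jeffreys' prior, or a point mass if $d_l=0$. The source is $P_o=P_{\theta_o}$ with $\theta_o\in(-1,1)^d$. There are $c_0,C_0>0$ such that:

(a) every $\ln p_i(\theta)$ is twice continuously differentiable, with gradient and Hessian bounded in norm by $C_0$;

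(b) $V(P_\theta,P_{\theta'})\ge c_0|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.

The alphabet and the family $P_\theta$ may change with $n$, while $L$, the $d_l$, $\theta_o$, $c_0$ and $C_0$ are fixed.

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the alphabet. By (a), all ratios $p_i(\theta)/p_i(\theta')$ are bounded, and
$$|p_i(\theta)-p_i(\theta')|\le C|\theta-\theta'|\,p_i(\theta),\qquad K_n(P_\theta)\le CK_n(P_o).\tag{4}$$
By (b), $\sum_i|u^T\nabla p_i|\ge c_0|u|$ for every vector $u$. By Cauchy–Schwarz and (a), the Fisher information $I(\theta)$ therefore has its eigenvalues in $[c_0^2,C_0^2]$. So each $\Pi_l$ has a density between $c$ and $C$.

Let $l_o$ be the smallest $l$ with $\theta_o\in\Theta^{(l)}$. A rule is *consistent* if it chooses $l_o$ with probability tending to one.

**Example 2 (the split coin).** A coin is tossed, and each tail receives a label drawn from a distribution $W=(w_i)_{i\ge1}$ with positive weights:
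$$p_0(\theta)=\frac{2-\theta}4,\qquad p_i(\theta)=\frac{2+\theta}4\,w_i\quad(i\ge1).$$
The models are $\Theta^{(1)}=\{0\}$ and $\Theta^{(2)}=[-1,1]$, and the coin is fair, $\theta_o=0$. Assumption 1 holds with $c_0=1/2$ and $C_0=1$, and $I(\theta)=1/(4-\theta^2)$. The labels carry no information about $\theta$.

## 3. The Jensen–Shannon Divergence between Samples

In this section we write JSD as a squared distance, prove the concentration inequality, and identify the distance that results from averaging over samples.

### 3.1 Interpretation as a Squared Distance

That $\sqrt{D_{\rm JS}}$ embeds in a Hilbert space is known (Fuglede and Topsøe, 2004). We use the following explicit form. For $x\ge0$ define $\psi(x)\in L^2(0,\infty)$ by
$$\psi(x)(t)=\frac{1-e^{-tx}}{\sqrt2\,t}=\frac1{\sqrt2}\int_0^xe^{-ts}\,ds.$$
Integration over $t$ gives
$$\langle\psi(y)-\psi(x),\psi(y')-\psi(x')\rangle=\frac12\int_x^y\!\!\int_{x'}^{y'}\frac{ds'\,ds}{s+s'}.\tag{5}$$
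In particular $\|\psi(x)-\psi(y)\|^2=J(x,y)$ and $\|\psi(x)\|^2=x\ln2$.

Let $\mathcal H$ be the direct sum of one copy of $L^2(0,\infty)$ for each category, and put $\Psi(\mathbf X)=(\psi(N_i))_i\in\mathcal H$. For two samples of size $n$,
$$2nD_{\rm JS}(\widehat P_{\mathbf X},\widehat P_{\mathbf X'})=\|\Psi(\mathbf X)-\Psi(\mathbf X')\|^2.\tag{6}$$
We write $\mu_P=E\Psi(\mathbf X)$ for a sample $\mathbf X$ of size $n$ from $P$.

### 3.2 Concentration Free of the Alphabet

**Theorem 3.** *Let $\mathbf X$ be a sample of any size $n$ from any distribution $P$ on $\mathcal A$, and let $\xi=\Psi(\mathbf X)-\mu_P$. Then*
$$Ee^{\langle h,\xi\rangle}\le2^{\|h\|^2}\quad\text{for all }h\in\mathcal H,\tag{7}$$
$$Ee^{\alpha\|\xi\|^2}\le e^{2\alpha K_n(P)}\quad\text{for }0\le\alpha\le1/8.\tag{8}$$

**Proof.** Let $\mathbf X'$ be an independent copy of $\mathbf X$. By Jensen's inequality it suffices to prove both bounds with $\Psi(\mathbf X)-\Psi(\mathbf X')$ in place of $\xi$.

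Take independent fair signs $\sigma_1,\dots,\sigma_n$, and exchange $X_j$ with $X_j'$ when $\sigma_j=-1$. This preserves the joint law. We condition on the original pairs and write $E_\sigma$ for expectation over the signs. Let $N_i,N_i'$ be the counts after the exchange. The totals $T_i=N_i+N_i'$ are fixed, as is the finite set $\mathcal O=\{i:T_i>0\}$. The differences are
$$Y_i=N_i-N_i'=\sum_jc_{ij}\sigma_j,\qquad c_{ij}=\mathbf 1\{X_j=a_i\}-\mathbf 1\{X'_j=a_i\}.$$
Since $\sum_jc_{ij}^2\le T_i$, we have $E_\sigma e^{tY_i}\le e^{t^2T_i/2}$.

Each sign enters at most two of the $Y_i$. Hence, for nonnegative functions $g_i$,
$$E_\sigma\prod_{i\in\mathcal O}g_i(Y_i)\le\prod_{i\in\mathcal O}\big(E_\sigma g_i(Y_i)^2\big)^{1/2}.\tag{9}$$
This case of the inequality of Finner (1992) follows by integrating out one sign at a time with Cauchy–Schwarz. Gavinsky et al. (2015) use this kind of limited dependence to obtain tail bounds.

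Let $F_i=\langle h_i,\psi(N_i)-\psi(N_i')\rangle$. This is an odd function of the symmetric variable $Y_i$, and (2) gives $|F_i|\le\|h_i\|\,|Y_i|\sqrt{(\ln2)/T_i}$. Therefore
$$E_\sigma e^{2F_i}=E_\sigma\cosh(2F_i)\le E_\sigma\cosh\Big(2\|h_i\|Y_i\sqrt{(\ln2)/T_i}\Big)\le4^{\|h_i\|^2}.$$
Now (9) proves (7).

For (8), let $Z$ be an independent standard normal variable. For $0\le t<1/2$,
$$E_\sigma e^{tY_i^2/T_i}=E_ZE_\sigma e^{ZY_i\sqrt{2t/T_i}}\le Ee^{tZ^2}=(1-2t)^{-1/2}.$$
By (2) and (9),
$$E_\sigma e^{\alpha\sum_iJ(N_i,N_i')}\le(1-4\alpha\ln2)^{-|\mathcal O|/4}\le(1+\alpha)^{|\mathcal O|}.$$
The last step holds because $(1-4\alpha\ln2)^{-1/4}$ is convex in $\alpha$, equals $1$ at $0$, and is below $1.113$ at $1/8$.

Let $K'$ be the number of categories with $np_i\ge1$. Then $|\mathcal O|\le K'+B$, where $B$ counts those of the $2n$ draws that fall in the other categories. The variable $B$ is binomial with mean $2(K_n(P)-K')$. So $E(1+\alpha)^{|\mathcal O|}\le e^{\alpha K'+\alpha EB}\le e^{2\alpha K_n(P)}$. ∎

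The bounded differences inequality would give (7) with an exponent larger by a factor of order $n$. A single toss of a fair coin, with $h\to0$, shows that the exponent cannot be reduced by more than a factor of four.

Earlier bounds for the relative entropy (Agrawal, 2022) and the Hellinger distance (Mourtada, 2025, Lemma 4) control the total error of $\widehat P_{\mathbf X}$. The latter also uses $K_n(P)$ and is close to (8). Model choice needs (7), which controls the error in each direction separately.

### 3.3 The Distance between Mean Embeddings

Define $\rho(P,Q)=\|\mu_P-\mu_Q\|$ and
$$\chi_n^2(P,Q)=\sum_i\frac{n^2(p_i-q_i)^2}{\max(1,np_i,nq_i)}.$$

**Lemma 4.** $\ \tfrac18\chi_n^2(P,Q)\le\rho^2(P,Q)\le(\ln2)\,\chi_n^2(P,Q)$.

**Proof.** It suffices to treat one category, with probabilities $p>q$. Put $u=1-e^{-t}$ and $\mu(p)=E\psi(\mathrm{Bin}(n,p))$. Then $\mu(p)(t)=(1-(1-pu)^n)/(\sqrt2\,t)$, so
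$$\mu(p)-\mu(q)=\frac{nu}{\sqrt2\,t}\int_q^p(1-su)^{n-1}ds.$$
The integrand lies in $[0,1]$ and is nonincreasing in $s$. So this function is at most $n(p-q)\psi(1)$, and also at most $\frac{p-q}p\mu(p)$. Since $\|\psi(1)\|^2=\ln2$ and $\|\mu(p)\|^2\le np\ln2$, the upper bound follows.

Let $M=\max(1,np)$. For $t\le1/M$ we have $(1-pu)^{n-1}\ge1-Mt$ and $u/t\ge1-Mt/2$. Thus
$$\|\mu(p)-\mu(q)\|^2\ge\frac{n^2(p-q)^2}{2M}\int_0^1(1-z)^2(1-z/2)^2dz=\frac{31}{240}\,\frac{n^2(p-q)^2}M.\qquad∎$$

Combining the lemma with (2) and Cauchy–Schwarz gives
$$\rho^2\le6nD_{\rm JS},\qquad\sum_{i:\,np_i\ge1}|p_i-q_i|\le\frac{4\rho}{\sqrt n},\qquad\rho^2\ge\frac{n^2V^2}{8(k+2n)}.\tag{10}$$
If all $np_i\ge1$, then also $\rho^2\ge nD_{\rm JS}/3$. So $\rho^2/n$ is, up to constants, JSD with less weight on categories that neither distribution is expected to produce even once.

## 4. Likelihood-free Model Choice based on a Centered Razor

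We first locate the point at which the rules (3) fail. We then define the centered razor and bound it in three steps.

### 4.1 The Threshold for the JSD-Razor

The failure comes from the gradient of $\Lambda$ at the true parameter, whose mean is in general not zero. The following lemma is proved in Appendix A.

**Lemma 5.** *Under Assumption 1,*
$$\big\|\nabla^2\Lambda(\theta)-\tfrac n2I(\theta)\big\|\le Cn\,V(\widehat P_{\mathbf D},P_\theta).\tag{11}$$
*Let $g=\nabla\Lambda(\theta_o)$ and $p_i=p_i(\theta_o)$. Then $E|g-Eg|^2\le Cn$ and*
$$Eg=\sum_ib(n,p_i)\,\nabla\ln p_i(\theta_o),$$
*where $0\le b(n,p)\le\min(1/4,np)$. Moreover $b(n,p)\ge\min(1,np)/32$ for $p\le1/2$, and $b(n,p)\to1/8$ as $np\to\infty$ and $p\to0$.*

**Theorem 6.**

*(i) Under Assumption 1, both rules in (3) are consistent if $K_n(P_o)=o(\sqrt{n\ln n})$.*

*(ii) In Example 2, take any sequence of label distributions with $K_n(P_o)\ge200\sqrt{n\ln n}$ for large $n$. Then both rules choose the larger model with probability tending to one.*

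*(iii) In Example 2, let $W$ be uniform on $k'\sim\sqrt{\nu\, n\ln n}$ labels, where $\nu>0$. The probability that $\mathrm{SIC}_{\rm JSD}$ chooses the larger model tends to $0$ if $\nu<32$ and to $1$ if $\nu>32$.*

**Proof.** Write $K=K_n(P_o)$.

(i) By (1), $V(\widehat P_{\mathbf D},P_o)\to0$ in probability. By (4) and (11), there is a fixed ball around $\theta_o$ on which $\nabla^2\Lambda\succeq(nc_0^2/4)\,\mathrm{Id}$ with probability tending to one.

Outside this ball, (2) and Cauchy–Schwarz give, again with probability tending to one,
$$\Lambda(\theta)\ge\tfrac n4V^2(\widehat P_{\mathbf D},P_\theta)\ge\tfrac n{16}c_0^2|\theta-\theta_o|^2,$$
whereas $\Lambda(\theta_o)\le nV(\widehat P_{\mathbf D},P_o)=o_P(n)$. Also $\|\nabla^2\Lambda\|\le Cn$ everywhere. By Taylor's formula, with probability tending to one, every $\theta\in\Theta$ satisfies
$$cn|\theta-\theta_o|^2-C|g|^2/n\le\Lambda(\theta)-\Lambda(\theta_o)\le Cn|\theta-\theta_o|^2+|g|^2/n.$$

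Lemma 5 gives $|g|^2/n=O_P(1+K^2/n)=o_P(\ln n)$. For $l\ge l_o$, both $-\ln\mathrm R_n$ and $\mathrm{SIC}_{\rm JSD}$ therefore equal $\Lambda(\theta_o)+\frac{d_l}2\ln n+o_P(\ln n)$. For $l<l_o$, both exceed $\Lambda(\theta_o)+cn$ with probability tending to one.

(ii) At $\theta=0$ the derivative of $\ln p_i$ is $-1/2$ for $i=0$ and $1/2$ otherwise. Lemma 5 gives
$$Eg\ge\frac12\Big(\frac{K-1}{32}-\frac14\Big),\qquad g-Eg=O_P(\sqrt n).$$
So $g\ge K/100\ge2\sqrt{n\ln n}$ with probability tending to one.

The $p_i$ are affine in $\theta$, and formulas (A.1) and (A.2) give $|g|\le n$ and $0\le\Lambda''\le nI(\theta)\le n/3$. For $-g/n\le\theta\le-g/(2n)$ it follows that
$$\Lambda(\theta)-\Lambda(0)\le g\theta+\frac{n\theta^2}6\le-\frac{g^2}{3n}\le-\frac43\ln n.$$
This gain exceeds the penalty in $\mathrm{SIC}_{\rm JSD}$. The interval has prior mass at least $cn^{-1/2}$, so also $\mathrm R_n(\mathbb M^{(2)})/\mathrm R_n(\mathbb M^{(1)})\ge cn^{5/6}$.

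(iii) Lemma 5 now gives $g=(1+o_P(1))k'/16$, and $\Lambda''=(1+o_P(1))n/8$ uniformly on $|\theta|\le n^{-1/4}$. Since $\Lambda$ is convex and $g/n=o_P(n^{-1/4})$,
$$\Lambda(0)-\min\Lambda=(1+o_P(1))\frac{4g^2}n=(1+o_P(1))\frac\nu{64}\ln n.$$
The penalty is $(\frac12+o(1))\ln n$. ∎

Informally, the well-filled categories act as if the prior had been multiplied by $\prod_ip_i(\theta)^{-1/8}$. With enough categories, this factor outweighs the penalty for a superfluous parameter.

### 4.2 Definition of the Centered Razor and Outline

At parameter $\theta$, simulate $r\ge2$ independent samples $\mathbf X_1,\dots,\mathbf X_r$, each of the same size $n$ as the data. The dependence between simulations at different parameters is arbitrary, so common random numbers are allowed. Define
$$S(\theta)=\frac{2n}r\sum_jD_{\rm JS}(\widehat P_{\mathbf D},\widehat P_{\mathbf X_j})-\frac n{r(r-1)}\sum_{j\ne j'}D_{\rm JS}(\widehat P_{\mathbf X_j},\widehat P_{\mathbf X_{j'}}).$$
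For $\beta>0$, the *centered razor* is
$$\mathcal R_\beta(\mathbb M^{(l)})=\int e^{-\beta S}\,d\Pi_l,$$
and we choose the model that maximizes it. The value $\beta=1$ corresponds to the scaling in (3).

From now on put $\xi=\Psi(\mathbf D)-\mu_{P_o}$, $v_\theta=\Psi(\mathbf D)-\mu_{P_\theta}$, $\eta_j=\Psi(\mathbf X_j)-\mu_{P_\theta}$ and $\rho_\theta=\rho(P_o,P_\theta)$. By (6) and polarization,
$$S(\theta)=\frac1{r(r-1)}\sum_{j\ne j'}\langle v_\theta-\eta_j,v_\theta-\eta_{j'}\rangle.\tag{12}$$
So $S(\theta)$ is an unbiased estimate of the least squares criterion $\|v_\theta\|^2$. Furthermore,
$$G(\theta):=\|v_\theta\|^2-\|\xi\|^2=\rho_\theta^2+2\langle\mu_{P_o}-\mu_{P_\theta},\xi\rangle.\tag{13}$$
The term $\|\xi\|^2$ grows with the alphabet, but it is the same for all models and cancels from every comparison. The remaining noise in (13) is controlled by (7).

Let $\bar K$ be an upper bound for $K_n(P_o)$ and for all $K_n(P_\theta)$. The choice $\bar K=\min(k,n)$ is always valid.

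### 4.3 Step One: The Simulation Error

**Lemma 7.** *If $t^2\le r/72$, then*
$$E\big[e^{t(S(\theta)-\|v_\theta\|^2)}\mid\mathbf D\big]\le\exp\Big(\frac{9t^2}r\big(\|v_\theta\|^2+\bar K\big)\Big).$$

**Proof.** All expectations here are conditional on $\mathbf D$. Let $m=\lfloor r/2\rfloor\ge r/3$. Let $\bar\eta$ and $\bar\eta'$ be the means of the $\eta_j$ over two disjoint sets of $m$ indices. By (12), $S(\theta)$ is the average of $\langle v_\theta-\bar\eta,v_\theta-\bar\eta'\rangle$ over all such pairs of sets. As in Hoeffding (1963), convexity reduces the problem to one pair. By Cauchy–Schwarz, the left side is then at most
$$\big(Ee^{-2t\langle v_\theta,\bar\eta+\bar\eta'\rangle}\big)^{1/2}\big(Ee^{2t\langle\bar\eta,\bar\eta'\rangle}\big)^{1/2}.$$

Put $\alpha=4t^2(\ln2)/m\le9t^2/r\le1/8$. By (7), $Ee^{\langle h,\bar\eta\rangle}\le2^{\|h\|^2/m}$, and likewise for $\bar\eta'$. So the first factor is at most $e^{\alpha\|v_\theta\|^2}$. For the second, integrate out $\bar\eta'$ and use convexity and (8):
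$$Ee^{2t\langle\bar\eta,\bar\eta'\rangle}\le Ee^{\alpha\|\bar\eta\|^2}\le Ee^{\alpha\|\eta_1\|^2}\le e^{2\alpha\bar K}.\qquad∎$$

### 4.4 Step Two: The Sampling Error

**Lemma 8.** *If $|t|\le1/25$, then*
$$Ee^{t(S(\theta)-\|\xi\|^2)}\le\exp\Big(t\rho_\theta^2+\frac{|t|}2\rho_\theta^2+\frac{27t^2\bar K}r\Big).$$

**Proof.** Put $\alpha=9t^2/r\le0.18|t|$. By Lemma 7 and Cauchy–Schwarz, the left side is at most
$$e^{\alpha\bar K}Ee^{(t+\alpha)G(\theta)+\alpha\|\xi\|^2}\le e^{\alpha\bar K}\big(Ee^{2(t+\alpha)G(\theta)}\big)^{1/2}\big(Ee^{2\alpha\|\xi\|^2}\big)^{1/2}.$$
By (13), (7) and (8), this is at most
$$\exp\big(3\alpha\bar K+(t+\alpha)\rho_\theta^2+8(\ln2)(t+\alpha)^2\rho_\theta^2\big).$$
Finally, $\alpha+8(\ln2)(t+\alpha)^2\le(0.18+0.31)|t|\le|t|/2$. ∎

### 4.5 Step Three: Two-sided Bounds for the Razor

Define the nonrandom quantity
$$Z_l(t)=\int e^{-t\rho_\theta^2}\,\Pi_l(d\theta).$$
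This is Balasubramanian's razor with $t\rho_\theta^2$ in place of $n$ times the Kullback–Leibler divergence from the source.

**Theorem 9.** *Let $0<\beta\le1/25$, $\Gamma=27\beta^2\bar K/r$ and $x>0$. For every $n$, alphabet, source, model and prior, each of the inequalities*
$$\ln Z_l(3\beta/2)-\Gamma-x\ \le\ \ln\mathcal R_\beta(\mathbb M^{(l)})+\beta\|\xi\|^2\ \le\ \ln Z_l(\beta/2)+\Gamma+x$$
*holds with probability at least $1-e^{-x}$.*

**Proof.** Lemma 8 with $t=-\beta$ and Fubini's theorem give $E[e^{\beta\|\xi\|^2}\mathcal R_\beta]\le e^\Gamma Z_l(\beta/2)$. Markov's inequality gives the upper bound.

For the lower bound, let $\Pi^*$ be the probability measure proportional to $e^{-3\beta\rho_\theta^2/2}\,\Pi_l(d\theta)$, and put
$$Y(\theta)=\exp\big(\beta(S(\theta)-\|\xi\|^2)-3\beta\rho_\theta^2/2\big).$$
By Jensen's inequality,
$$e^{\beta\|\xi\|^2}\mathcal R_\beta=Z_l(3\beta/2)\int Y^{-1}d\Pi^*\ge\frac{Z_l(3\beta/2)}{\int Y\,d\Pi^*}.$$
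Lemma 8 with $t=\beta$ gives $E\int Y\,d\Pi^*\le e^\Gamma$, and Markov's inequality applies again. ∎

The alphabet enters the error terms only through $\bar K/r$. Its effect can thus be removed by simulating more, which is impossible for the bias in Theorem 6.

## 5. Properties of the Centered Razor

In this section we compare the centered razor with the model evidence for regular nested models. We then treat arbitrary models, which need not contain the source.

### 5.1 Consistency and Recovery of Bayes Factors

Let $P_\theta(\mathbf D)$ be the likelihood, which the rule never evaluates. Put
$$\widetilde G(\theta)=-\frac12\ln\frac{P_\theta(\mathbf D)}{P_o(\mathbf D)},\qquad h=\sqrt n\,(\theta-\theta_o).$$
The following lemma is proved in Appendix B.

**Lemma 10.** *Suppose that Assumption 1 holds and $K_n(P_o)=o(n)$.*

*(i) For each fixed $h$, $G(\theta)-\widetilde G(\theta)\to0$ in mean square.*

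*(ii) There are nonnegative functions $M_n$ of $\mathbf D$ with $M_n=O_P(1)$ such that, for large $n$ and all $\theta\in\Theta$, both $G(\theta)$ and $\widetilde G(\theta)$ lie between $c|h|^2-M_n$ and $C|h|^2+M_n$.*

**Theorem 11.** *Suppose that Assumption 1 holds, $K_n(P_o)=o(n)$ and $r/K_n(P_o)\to\infty$. Then the centered razor is consistent for every fixed $\beta>0$. For $\beta=2$ and $l,l'\ge l_o$,*
$$\frac{\mathcal R_2(\mathbb M^{(l)})}{\mathcal R_2(\mathbb M^{(l')})}=(1+o_P(1))\,\frac{\int P_\theta(\mathbf D)\,\Pi_l(d\theta)}{\int P_\theta(\mathbf D)\,\Pi_{l'}(d\theta)}.$$
*Moreover, for $l\ge l_o$, the total variation distance between the Bayesian posterior on $\Theta^{(l)}$ and the distribution proportional to $e^{-2S}\,d\Pi_l$ tends to zero in probability.*

**Proof.** Put $U=e^{-\beta(S-\|\xi\|^2)}$ and $\widetilde U=e^{-\beta\widetilde G}$. For $\beta=2$, $\widetilde U$ is the likelihood ratio. All assertions follow once we show that
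$$\ln\int\widetilde U\,d\Pi_l=-\frac{d_l}2\ln n+O_P(1),\qquad\int|U-\widetilde U|\,d\Pi_l=o_P(n^{-d_l/2})\qquad(l\ge l_o),\tag{14}$$
and that $\int U\,d\Pi_l=O_P(e^{-cn})$ for $l<l_o$. The first relation in (14) is immediate from Lemma 10(ii).

By (4) we may take $\bar K=CK_n(P_o)=o(r)$. By (8) and Jensen's inequality, $E\|\xi\|^2\le2\bar K$. Put $\alpha=36\beta^2/r$, fix $M$, and define
$$A_n=\{M_n\le M,\ \alpha(\|\xi\|^2+\bar K)\le1\}.$$
This event depends only on $\mathbf D$, and $\liminf_n\Pr(A_n)\to1$ as $M\to\infty$.

For large $n$ we have $\alpha\le\beta$, and Lemma 7 applies with $t=-2\beta$. It gives
$$E[U^2\mid\mathbf D]\le\exp\big(-(2\beta-\alpha)G+\alpha(\|\xi\|^2+\bar K)\big).$$
Together with Lemma 10(ii), this yields
$$E\big[(U^2+\widetilde U^2)\mathbf 1_{A_n}\big]\le2e^{2\beta M+1}e^{-\beta c|h|^2}.\tag{15}$$
If $l<l_o$, then $|h|^2\ge cn$ on $\Theta^{(l)}$, and (15) proves the claim for such $l$.

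Now let $l\ge l_o$ and fix $h$. Then $\|v_\theta\|^2=G+\|\xi\|^2=O_P(\bar K)$. For fixed $t,\varepsilon>0$, Lemma 7 gives
$$\Pr\big(\big|S-\|v_\theta\|^2\big|>\varepsilon\mid\mathbf D\big)\le2e^{-t\varepsilon+o_P(1)}.$$
Since $t$ is arbitrary, $S-\|v_\theta\|^2\to0$ in probability. By Lemma 10, $U-\widetilde U\to0$ in probability.

The second moment bound (15) upgrades this to $E[|U-\widetilde U|\mathbf 1_{A_n}]\to0$. It also supplies a majorant that is integrable in $h$. As $\Pi_l(d\theta)\le Cn^{-d_l/2}dh$, dominated convergence gives
$$n^{d_l/2}\,E\Big[\mathbf 1_{A_n}\int|U-\widetilde U|\,d\Pi_l\Big]\to0.$$
Letting $M\to\infty$ completes the proof of (14). ∎

With $r=n$, the theorem covers every fixed family on a countable alphabet that satisfies Assumption 1, with no condition on its tails.

### 5.2 The Centered Razor when No Model Contains the Source

Here the models and priors are arbitrary. Let $\hat l$ maximize $\mathcal R_\beta(\mathbb M^{(l)})$, and let $\widehat\Pi$ be the distribution proportional to $e^{-\beta S}\,d\Pi_{\hat l}$. The proof below follows the usual argument for exponential weights, as in Zhang (2006).

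**Theorem 12.** *Let $0<\beta\le1/25$. For every $l$, $\tau\ge0$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$\int\rho_\theta^2\,\widehat\Pi(d\theta)\le3\tau+\frac2\beta\Big(\ln\frac L{\Pi_l(\rho_\theta^2\le\tau)}+2x\Big)+\frac{108\,\beta\bar K}r.\tag{16}$$
*Suppose that each model is a single distribution $P_l$, and put $y=\ln L+2x$. Then, with probability at least $1-2e^{-x}$,*
$$\rho^2(P_o,P_{\hat l})\le3\min_l\rho^2(P_o,P_l)+50y+30\sqrt{\bar Ky/r}.\tag{17}$$

**Proof.** By Lemma 8 and Markov's inequality, with probability at least $1-e^{-x}$,
$$\sum_{l'}\int e^{-\beta(S-\|\xi\|^2)+\beta\rho_\theta^2/2}\,d\Pi_{l'}\le Le^{\Gamma+x}.$$
By Jensen's inequality and the definition of $\hat l$, the term $l'=\hat l$ is at least
$$e^{\beta\|\xi\|^2}\mathcal R_\beta(\mathbb M^{(l)})\exp\Big(\frac\beta2\int\rho_\theta^2\,d\widehat\Pi\Big).$$
Insert the lower bound of Theorem 9 and use $Z_l(3\beta/2)\ge e^{-3\beta\tau/2}\Pi_l(\rho_\theta^2\le\tau)$. Taking logarithms gives (16).

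For single distributions, $\hat l$ minimizes $S$ and does not depend on $\beta$. Taking $\beta=\min\{1/25,\sqrt{yr/(54\bar K)}\}$ in (16) gives (17). ∎

By (10), $\Pi_l(\rho_\theta^2\le\tau)$ is at least the prior mass of the JSD ball of radius $\tau/(6n)$ around the source. No bound on likelihood ratios and no common support is needed.

The remainder in (17) has the optimal order for two candidates. Suppose that $k\le n$, that one candidate is the source, and that $V(P_1,P_2)\ge\varepsilon$. By (10) and (17), the error probability is at most $\delta\le1/4$ as soon as
$$n\varepsilon^2\ge C\Big(\ln(1/\delta)+\sqrt{k\ln(1/\delta)/r}\Big).$$
Gerber et al. (2023, Table 1) consider any test that uses $n$ observations and $n'$ simulated draws from each candidate. To have this guarantee for all such pairs, it needs $n\ge c\ln(1/\delta)/\varepsilon^2$ and $nn'\ge ck\ln(1/\delta)/\varepsilon^4$. With $n'=rn$, this is the same condition up to constants.

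## 6. Worked Examples

Three versions of the split coin illustrate the results. All are worked analytically.

### 6.1 Zipf Labels

Let $w_i\propto i^{-\zeta}$ with $\zeta>1$, so that neither the models nor the source change with $n$. Then $K_n(P_o)$ is of order $n^{1/\zeta}$. By Theorem 6, the JSD-Razor and $\mathrm{SIC}_{\rm JSD}$ are consistent if and only if $\zeta\ge2$. By Theorem 11, the centered razor with $r=n$ is consistent for every $\zeta>1$.

### 6.2 Arbitrary Labels

Let $W$ be arbitrary, so that the occupancy may be of order $n$. The category of heads alone gives $\rho_\theta^2\ge n\theta^2/128$, by Lemma 4. Take $\beta=1/25$ and $r\ge\bar K$. Jeffreys' density is below $1$, so $Z_2(\beta/2)\le80\sqrt{\pi/n}$, while $Z_1\equiv1$. By Theorem 9, the larger model is chosen with probability at most
$$2e^{\Gamma}Z_2(\beta/2)^{1/2}\le25\,n^{-1/4}$$
for every $n$ and every $W$.

### 6.3 Simulation without Centering

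In computations, Corander et al. (2022a) replace $\Lambda$ by $2n$ times the expected JSD between the data and a simulated sample. For simulated samples of size $n$, this equals
$$\|\xi\|^2+G(\theta)+\sigma^2(\theta),\qquad\sigma^2(\theta)=\tfrac12\sum_iEJ(N_i,N_i'),$$
where $N_i,N_i'$ are the counts of two independent simulations at $\theta$.

Let $W$ give mass $1-\varepsilon$ to one label and spread $\varepsilon=n^{-1/4}$ evenly over $n^2$ further labels. The two large categories contribute at most $\ln2$ to $\sigma^2$, by (2) and the sign exchange in Theorem 3. A small category with mean count $\lambda\le1/n$ contributes at most $\lambda\ln2$, by (2). The outcomes $(1,0)$ and $(0,1)$ alone contribute at least $\lambda(1-2\lambda)\ln2$. Hence
$$\sigma^2(\theta)=\frac{2+\theta}4\,n\varepsilon\ln2+O(1).$$

Lemma 4 gives $\rho_\theta^2\le n\theta^2(\ln2)/4$, and (7) gives $G(\theta)=\rho_\theta^2+O_P(\rho_\theta)$. So moving from $\theta=0$ to $\theta=-\varepsilon/2$ lowers the criterion by at least $\sqrt n\,(\ln2)/16-O_P(n^{1/4})$. This far exceeds the penalty in (3), and the uncentered rule overfits with probability tending to one. Here $K_n(P_o)\sim n^{3/4}/2$, so Theorem 11 applies to the centered rule.

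## 7. Discussion and Conclusions

The JSD-Razor compares an empirical distribution with a population distribution, and each occupied category adds a small bias to that comparison. At about $\sqrt{n\ln n}$ categories these biases can outweigh the penalty for dimension. Comparing samples of equal size and centering turns the problem into least squares with uniformly sub-Gaussian noise. The alphabet then governs how much must be simulated, and no longer biases the fit.

The results have three limitations. The observations are assumed independent and identically distributed, which need not hold in simulators with genetic drift. Simulations are counted per parameter value, and the numerical integration over a continuous prior is not analyzed. The finite-sample constants are conservative, and we do not know the best exponent in (7), which lies between $\|h\|^2/4$ and $\|h\|^2$.

## Appendix A. Differential Calculus for JSD

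**Proof of Lemma 5.** Let $N_i$ be the counts of $\mathbf D$, $\lambda_i=np_i(\theta)$ and $s_i=\nabla\ln p_i(\theta)$. Assumption 1(a) justifies termwise differentiation, which gives
$$\nabla\Lambda=\sum_is_i\,\lambda_i\ln\frac{2\lambda_i}{N_i+\lambda_i},\tag{A.1}$$
$$\nabla^2\Lambda=\sum_i\frac{\nabla^2p_i}{p_i}\,\lambda_i\ln\frac{2\lambda_i}{N_i+\lambda_i}+\sum_is_is_i^T\frac{\lambda_iN_i}{N_i+\lambda_i}.\tag{A.2}$$
The functions $\lambda\ln(2\lambda/(x+\lambda))$ and $\lambda x/(x+\lambda)-\lambda/2$ are 1-Lipschitz in $x\ge0$ and vanish at $x=\lambda$. This proves (11). It also shows that changing one observation moves $g$ by at most $2C_0$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) then gives $E|g-Eg|^2\le2C_0^2n$.

Let $N\sim\mathrm{Bin}(n,p)$, $\lambda=np$ and $y=(N-\lambda)/(2\lambda)\ge-1/2$. Since $Ey=0$, the formula for $Eg$ holds with
$$b(n,p)=\lambda E\ln\frac{2\lambda}{N+\lambda}=\lambda E\big[y-\ln(1+y)\big].$$
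The first expression is at most $\lambda\ln2$. From $y-\ln(1+y)=\int_0^yz(1+z)^{-1}dz$ we obtain
$$\frac{y^2}{2(1+\max(y,0))}\le y-\ln(1+y)\le y^2,\qquad\Big|y-\ln(1+y)-\frac{y^2}2\Big|\le|y|^3.$$
Now $\lambda Ey^2=(1-p)/4$, and $\lambda E|y|^3\to0$ as $\lambda\to\infty$. This gives $0\le b\le1/4$ and the limit $1/8$.

For the lower bound, put $w=\lambda(1-p)$. Then $E[(N-\lambda)^2(N+2\lambda)]=w(1-2p+3\lambda)$. Since $1+\max(y,0)\le(N+2\lambda)/(2\lambda)$, Cauchy–Schwarz gives
$$b(n,p)\ge E\frac{(N-\lambda)^2}{4(N+2\lambda)}\ge\frac w{4(1+3\lambda)}.$$
For $p\le1/2$ this is at least $\min(1,\lambda)/32$. ∎

## Appendix B. Comparison with the Log-likelihood

**Proof of Lemma 10(i).** Write $p_i=p_i(\theta_o)$, $q_i=p_i(\theta)$ and $\ell_i=\ln(q_i/p_i)$. Then $\ell_i=O(n^{-1/2})$ uniformly in $i$. With $\mu(p)$ as in Lemma 4, put $f_i(x)=2\langle\psi(x),\mu(q_i)-\mu(p_i)\rangle$. Then
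$$G-\widetilde G=\text{constant}-\sum_i\big(f_i(N_i)-\ell_iN_i/2\big).$$

Let $\Delta f(x)=f(x+1)-f(x)$ and $B_s\sim\mathrm{Bin}(n-1,s)$. We use the identity
$$\frac d{ds}Ef(\mathrm{Bin}(n,s))=nE\,\Delta f(B_s).\tag{B.1}$$
Together with (5), it gives
$$\Delta f_i(x)=\int_{p_i}^{q_i}\gamma(x,s)\frac{ds}s,\qquad\gamma(x,s)=ns\,E\kappa(x+B_s),\qquad\kappa(z)=\int_0^1\!\!\int_0^1\frac{du\,du'}{z+u+u'}.$$
We have $1/(z+2)\le\kappa(z)\le1/z$ and $\kappa(0)=2\ln2$. Hence $\kappa(z)\le2/(z+1)$ for integers $z\ge0$. Since $E(1+B_s)^{-1}\le1/(ns)$, it follows that $0\le\gamma\le2$.

Define $\omega_i=\sup E|\gamma(B_{s'},s)-1/2|$, the supremum being over $s,s'$ between $p_i$ and $q_i$. Consider any sequence of categories with $np_i\to\infty$, and any such $s,s'$. By Chebyshev's inequality, $B_s/(np_i)$ and $B_{s'}/(np_i)$ tend to $1$ in probability. If $x/(np_i)\to1$, then $ns\,\kappa(x+B_s)$ tends to $1/2$ in probability and is bounded by $ns/x$. So $\gamma(x,s)\to1/2$, and a second use of bounded convergence gives $\omega_i\to0$.

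Thus $\omega_i\to0$ uniformly over the categories with $np_i\ge\sqrt{n/K_n(P_o)}$. By (1), the other categories have total probability $o(1)$. Therefore
$$\sum_ip_i\omega_i\to0.\tag{B.2}$$
Also $|\Delta f_i-\ell_i/2|\le\frac32|\ell_i|$ and $E|\Delta f_i(B_{s'})-\ell_i/2|\le|\ell_i|\omega_i$.

For the means, (13), (B.1) and (B.2) give
$$EG=\rho_\theta^2=\frac n2\sum_i\int_{p_i}^{q_i}E\Delta f_i(B_{s'})\,ds'=\frac n4\sum_i(q_i-p_i)\ell_i+o(1).$$
On the other hand, $E\widetilde G=\frac n2\sum_ip_i(e^{\ell_i}-1-\ell_i)$. Both means equal $\frac n4\sum_ip_i\ell_i^2+o(1)$.

For the variance, apply the Efron–Stein inequality with one observation deleted at a time:
$$\operatorname{Var}(G-\widetilde G)\le n\sum_ip_iE\big(\Delta f_i(B_{p_i})-\ell_i/2\big)^2\le\frac32\,n\sum_ip_i\ell_i^2\omega_i\to0.\qquad∎$$

**Proof of Lemma 10(ii).** By (1) and (4), the categories with $np_i<1$ contribute $o(1)|\theta-\theta_o|$ to $V(P_o,P_\theta)$. So Assumption 1(b) and (10) give $EG=\rho_\theta^2\ge c|h|^2$ for large $n$. Pinsker's inequality gives $E\widetilde G\ge nV^2(P_o,P_\theta)/4\ge c|h|^2$.

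Lemma 4 and (4) give $\rho(P_\theta,P_{\theta'})\le C|h-h'|$, and in particular $EG\le C|h|^2$. The formula for $E\widetilde G$ above gives $E\widetilde G\le C|h|^2$.

Let $X(h)$ be either $G-EG$ or $\widetilde G-E\widetilde G$. It is continuous, $X(0)=0$, and
$$Ee^{t(X(h)-X(h'))}\le e^{Ct^2|h-h'|^2}\qquad(t\in\mathbb R).$$
For $G$ this follows from (7) and (13). For $\widetilde G$ it follows from Hoeffding's lemma and Assumption 1(a).

For such a process on a subset of $\mathbb R^d$, Dudley's entropy bound (Boucheron et al., 2013, Corollary 13.2) gives $E\sup_{|h|\le R}|X(h)|\le CR$ for all $R>0$. Summing over dyadic shells yields
$$E\sup_h\frac{|X(h)|}{1+|h|^{3/2}}\le C.$$
By Young's inequality, $|X(h)|\le\frac c2|h|^2+O_P(1)$ uniformly in $h$. Combining this with the bounds on the means proves the claim. ∎
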